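# SHORT CONVERGENCE PROOFS FOR PSEUDOCONTRACTIONS AND FOR TWO MULTISPLITTING METHODS FOR IRREDUCIBLE SINGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Bhaya proved that an iteration in $\mathbb{R}^n$ converges if its operators are nonexpansive with respect to a set and a subsequence of them converges to a Lipschitz pseudocontraction for that set. This theorem is deduced here from a single identity. The limit operator need only be continuous, and the subsequence need only converge uniformly on bounded sets. Su and Bhaya's two applications, to two-stage and asynchronous multisplitting for irreducible singular M-matrices, are then reproved by one short argument under their original hypotheses. These include weak regular splittings, conditions on diagonal entries and, in the asynchronous case, bounded delays.

**Key words.** pseudocontractions, cluster points, two-stage iteration, asynchronous iteration, multisplitting, singular M-matrices

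**AMS subject classifications.** 15B48, 47H09, 65F10

## 1. Introduction

When a singular linear system is solved by a two-stage or an asynchronous method, the iteration operator varies from step to step, and it fixes a whole set of solutions. Strict contraction is therefore impossible, and weaker properties have been used in its place. Elsner, Koltracht, and Neumann [9] treated finite families of paracontractions with a common fixed point. Bru, Elsner, and Neumann [4] treated sequences of nonexpansive matrices with a paracontracting cluster point. Su and Bhaya [13, Theorem 2.3] allowed nonlinear operators and a *pseudocontractive* cluster point, that is, one which strictly reduces the distance to the solution set. For a single operator, this distance condition had been studied by Diaz and Metcalf [8].

The only proof known to us of Su and Bhaya's theorem in its full generality is the original one. It selects projections onto the solution set, separates two cases, introduces a contraction ratio, and reaches a contradiction through three chains of inequalities. The proof given here needs none of these steps. It rests on the observation that all cluster points of the iterates are equally far from each solution.

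The device of comparing a cluster point with its image is classical [4, 8, 9] and is not claimed as new. The simplification comes from making the comparison for all solutions at once. One identity then shows both that the cluster point is a solution and that it is the limit.

Section 2 contains this proof. In section 3 a similar argument yields a proposition on averaging iterations. In sections 4 and 5 the proposition gives the other two convergence theorems of [13]. Apart from elementary analysis and linear algebra, the only result quoted is the Perron–Frobenius theorem, and it is needed only for the applications.

## 2. Pseudocontractive operators and the convergence theorem

Fix a norm $\|\cdot\|$ on $\mathbb{R}^n$ and a nonempty set $X^*\subset\mathbb{R}^n$, and write $\operatorname{dist}(x,X^*)=\inf_{p\in X^*}\|x-p\|$. Following [13], call a possibly nonlinear operator $T$ on $\mathbb{R}^n$ *nonexpansive* if

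$$\|Tx-p\|\le\|x-p\|\quad\text{for all }x\in\mathbb{R}^n,\ p\in X^*. \tag{2.1}$$

Call it *pseudocontractive* if it also satisfies

$$\operatorname{dist}(Tx,X^*)<\operatorname{dist}(x,X^*)\quad\text{for all }x\notin X^*. \tag{2.2}$$

**THEOREM 2.1.** *Let $T_0,T_1,\dots$ be nonexpansive. Suppose that a subsequence $\{T_{k_i}\}$ converges, uniformly on bounded sets, to a continuous pseudocontractive operator $T$. Then for every $x(0)\in\mathbb{R}^n$ the iterates $x(k+1)=T_kx(k)$ converge to a point of $X^*$.*

*Proof.* For each $p\in X^*$ the sequence $\|x(k)-p\|$ is nonincreasing by (2.1), so it has a limit. In particular the iterates are bounded, and after thinning the subsequence we may assume that $x(k_i)\to\xi$. Uniform convergence and continuity give $x(k_i+1)=T_{k_i}x(k_i)\to T\xi$. Hence

$$\|\xi-p\|=\lim_{k\to\infty}\|x(k)-p\|=\|T\xi-p\|\quad\text{for all }p\in X^*. \tag{2.3}$$

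Taking the infimum over $p$ shows that $\xi\in X^*$, by (2.2). Taking $p=\xi$ then shows that $x(k)\to\xi$. ∎

*Remark* (comparison of statements). Theorem 2.1 contains [13, Theorem 2.3]. There $X^*$ is closed and convex, and $T$ is Lipschitz continuous. Convergence of operators is written there as $\|T_{k_i}-T\|\le\varepsilon$ for large $i$ and is used in the form $\|T_{k_i}x-Tx\|\le\varepsilon\|x\|$, which implies uniform convergence on bounded sets. The proof also shows that (2.2) may be replaced by the following consequence of it: if $x$ and $Tx$ are equally far from each point of $X^*$, then $x\in X^*$.

*Remark* (comparison of proofs). One could also adapt the approach of [8], with $\operatorname{dist}(\cdot,X^*)$ as a Lyapunov function. One would show that this function is continuous and is nonincreasing along the iterates, use it to locate $\xi$, and then turn to the second monotone quantity $\|x(k)-\xi\|$ to obtain convergence. Identity (2.3) makes the first quantity unnecessary, since nothing about it is used beyond its definition.

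For a paracontraction, (2.3) is needed for only one $p$, fixed in advance, in order to locate $\xi$. The next example shows why $p$ must be left free for a pseudocontraction.

*Example* 1. On $\mathbb{R}^2$ with the maximum norm, let $X^*=\{x\mid x_1=x_2\}$ and $Tx=(x_1,(x_1+x_2)/2)^T$. This operator is nonexpansive and halves the distance to $X^*$. Yet for any $p\in X^*$, the point $x=p+(1,0)^T\notin X^*$ satisfies $\|Tx-p\|=\|x-p\|$.

*Example* 2. Neither hypothesis used to obtain $x(k_i+1)\to T\xi$ can simply be dropped. Take $n=1$, $X^*=\{0\}$, and $c_k=1+2^{-k}$. The discontinuous pseudocontraction equal to $(1+x)/2$ for $x>1$, and to $0$ elsewhere, has the orbit $c_k\to1\notin X^*$. The same orbit arises from the nonexpansive operators given by $T_kc_k=c_{k+1}$ and $T_kx=0$ for $x\ne c_k$. These converge pointwise to the continuous pseudocontraction $0$.

## 3. Averaging iterations and a rank condition

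Let $e=(1,\dots,1)^T$. Inequalities between matrices or vectors are entrywise. A matrix $W$ is *stochastic* if $W\ge0$ and $We=e$.

After scaling, both multisplitting methods form each new component as a weighted average of earlier ones. A single step need not be pseudocontractive. For this reason, products of $n-1$ matrices are studied in [13] for the two-stage method. For the asynchronous method with delays at most $D$, products of $(n-1)(2D+1)+D$ matrices of order $(D+1)n$ are studied. Long products also appear in the consensus theorems of [5, 6, 7]. Indeed, Ofir and Morse [11] showed that for $n>2$ no submultiplicative consensus seminorm makes every stochastic matrix with positive diagonal and rooted graph a contraction.

The proposition below is a variant of those consensus theorems, with a rank condition in place of a graph condition. Its proof borrows from [2, 13, 14] the fact that sets of extremal components can only shrink. Its last step is the familiar fact that two disjoint closed classes of a Markov chain make the eigenvalue $1$ multiple. Products are avoided by starting from a cluster point at which the extremal sets cannot shrink any further.

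**PROPOSITION 3.1.** *Let $D\ge0$ be an integer. Let $W_{k,m}$, for $k\ge0$ and $0\le m\le D$, be nonnegative $n\times n$ matrices such that each $W_k=\sum_mW_{k,m}$ is stochastic. Assume that*

(a) *the diagonal entries of the matrices $W_{k,0}$ have a common positive lower bound;*

(b) *for every cluster point $(V_0,\dots,V_D)$ of the sequence $(W_k,\dots,W_{k+D})$, some linear combination of $I-V_0,\dots,I-V_D$ has rank $n-1$.*

*Then for any $x(-D),\dots,x(0)$ the iterates*

$$x(k+1)=\sum_{m=0}^DW_{k,m}\,x(k-m) \tag{3.1}$$

*converge to $\gamma e$, where $\gamma$ lies between the smallest and largest initial components.*

*Proof.* Let $a_k$ and $b_k$ be the smallest and largest components occurring in $x(k-D),\dots,x(k)$. Since (3.1) takes averages, $a_k$ is nondecreasing and $b_k$ is nonincreasing. It suffices to show that their limits $a$ and $b$ agree. Suppose that $a<b$.

Among the cluster points of $\{x(k)\}$, choose one, $\xi$, with the fewest components in $\{a,b\}$. By boundedness there are times $k_s\to\infty$ such that $x(k_s)\to\xi$ and the limits

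$$z(t)=\lim_{s\to\infty}x(k_s+t),\qquad V_{t,m}=\lim_{s\to\infty}W_{k_s+t,m}$$

exist for $-D\le t\le2D+1$ and $0\le m\le D$. Each $z(t)$ is a cluster point lying in $[a,b]^n$. Both $a$ and $b$ occur as components among $z(0),\dots,z(D)$, because $a_{k_s+D}\to a$ and $b_{k_s+D}\to b$.

For $0\le t\le2D$ we have $z(t+1)=\sum_mV_{t,m}z(t-m)$. An average of numbers in $[a,b]$ equals an endpoint only if every number with positive weight does. Thus

$$z_i(t+1)\in\{a,b\},\quad (V_{t,m})_{ij}>0\quad\Longrightarrow\quad z_j(t-m)=z_i(t+1). \tag{3.2}$$

By (a), this applies with $m=0$ and $j=i$. So the sets $\{i\mid z_i(t)=a\}$ and $\{i\mid z_i(t)=b\}$ can only shrink as $t$ runs from $0$ to $2D+1$. By the choice of $\xi=z(0)$ they are constant. Call them $L$ and $U$. They are disjoint and nonempty.

Now let $D\le t\le2D$, so that $t-m\ge0$ for all $m$, and put $V_t=\sum_mV_{t,m}$. By (3.2), the rows of $V_t$ indexed by $L$ are supported in $L$, and likewise for $U$. In any linear combination of $I-V_D,\dots,I-V_{2D}$, the rows indexed by $L$ are therefore supported in $L$ and have zero sum. They span a space of dimension at most $|L|-1$. Similarly, the rows indexed by $U$ span a space of dimension at most $|U|-1$. The combination thus has rank at most $n-2$, contrary to (b). ∎

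## 4. Two-stage multisplitting methods

From now on $A$ is an irreducible singular M-matrix of order $n$. This means that $A=\rho(B)I-B$ with $B\ge0$ irreducible, where $\rho$ denotes the spectral radius. By the Perron–Frobenius theorem [1], the kernel of $A$ is spanned by a positive vector $v$. In particular, $A$ has rank $n-1$.

A splitting $C=M-N$ is *weak regular* if $M$ is nonsingular, $M^{-1}\ge0$, and $M^{-1}N\ge0$. Multisplittings are due to O'Leary and White [12]. A *weak regular multisplitting* $(M_l,N_l,E_l)_{l=1}^r$ of $C$ consists of weak regular splittings $C=M_l-N_l$ and diagonal matrices $E_l\ge0$ with sum $I$.

*Remark* (scaling). Put $\Delta=\operatorname{diag}(v)$. Replace every matrix $C$ by $\Delta^{-1}C\Delta$ and every iterate $x$ by $\Delta^{-1}x$. This preserves signs of entries, diagonal entries, nonsingularity, and the form of both algorithms below. As in [13], we may therefore assume in the proofs that $Ae=0$.

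The first method is that of Migallón, Penadés, and Szyld [10]. It uses a splitting $A=M-N$ and a multisplitting $(F_l,G_l,E_l)_{l=1}^r$ of $M$.

**ALGORITHM** (two-stage multisplitting). Choose $x(0)$ and arbitrary integers $q(l,k)\ge1$. At step $k\ge0$, for each $l$, set $y_l(0)=x(k)$ and solve

$$F_l\,y_l(j)=G_l\,y_l(j-1)+Nx(k),\qquad j=1,\dots,q(l,k).$$

Then set $x(k+1)=\sum_lE_l\,y_l(q(l,k))$.

**THEOREM 4.1** ([13, Theorem 4.2]). *Let $A$ be an irreducible singular M-matrix, and let the splitting $A=M-N$ and the multisplitting $(F_l,G_l,E_l)_{l=1}^r$ of $M$ be weak regular. Assume that $F_l^{-1}N\ge0$ for all $l$, and that $M^{-1}N$ and all $F_l^{-1}G_l$ have positive diagonals. Then for every $x(0)$ the iterates converge to a solution $x^*$ of $Ax=0$. If $x(0)$ is positive, so is $x^*$.*

*Proof.* Put $J=M^{-1}N$ and $R_l=F_l^{-1}G_l$. Then $I-R_l=F_l^{-1}M$, so $(I-R_l)J=F_l^{-1}N\ge0$. Induction on $q$ gives $y_l(q)=S_{l,q}x(k)$, where $S_{l,0}=I$ and

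$$S_{l,q}=R_lS_{l,q-1}+F_l^{-1}N=J+R_l^q(I-J),\qquad S_{l,q}\ge R_l^q\ge0. \tag{4.1}$$

Thus $x(k+1)=W_kx(k)$ with $W_k=\sum_lE_lS_{l,q(l,k)}\ge0$, and

$$I-W_k=(I-H_k)M^{-1}A,\qquad H_k=\sum_lE_lR_l^{q(l,k)}. \tag{4.2}$$

In particular $W_k$ is stochastic. We check the conditions of Proposition 3.1 with $D=0$.

The vectors $u=M^{-1}e$ and $(I-R_l)u=F_l^{-1}e$ are positive, since the inverses are nonnegative and have no zero row. Hence there is $\theta<1$ with $R_lu\le\theta u$ for all $l$, and then $H_ku\le\theta u$ for all $k$. So all $R_l$ and $H_k$ have operator norm at most $\theta$ for the vector norm $\max_i|x_i|/u_i$.

By (4.1), each diagonal entry of $S_{l,q}$ is positive and tends, as $q\to\infty$, to a positive diagonal entry of $J$. These entries therefore have a common positive lower bound, which gives (a).

By (4.2), every cluster point $V$ of $\{W_k\}$ satisfies $I-V=(I-H)M^{-1}A$ for some $H$ of norm at most $\theta$. Since $I-H$ is nonsingular, $I-V$ has rank $n-1$, which gives (b).

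Hence $x(k)\to\gamma e$ with $\gamma\ge\min_ix_i(0)$. ∎

## 5. Asynchronous multisplitting methods

The second method goes back to Bru, Elsner, and Neumann [3]. It uses a multisplitting $(M_l,N_l,E_l)_{l=1}^r$ of $A$. Each step applies one splitting to components that may be out of date. Write $J_l=M_l^{-1}N_l$.

**ALGORITHM** (asynchronous multisplitting). Choose an integer $D\ge0$, vectors $x(-D),\dots,x(0)$, indices $l(k)\in\{1,\dots,r\}$, and delays $d(k,j)\in\{0,\dots,D\}$. For $k\ge0$ set

$$x(k+1)=(I-E_{l(k)})x(k)+E_{l(k)}J_{l(k)}\,y(k),\qquad y_j(k)=x_j(k-d(k,j)). \tag{5.1}$$

**THEOREM 5.1** ([13, Theorem 5.1]). *Let $(M_l,N_l,E_l)_{l=1}^r$ be a weak regular multisplitting of an irreducible singular M-matrix $A$. Assume that*

(i) *$\sum_lE_lM_l^{-1}$ is nonsingular;*

(ii) *the delays are at most $D$, and for every $k$ each of $1,\dots,r$ occurs among $l(k),\dots,l(k+D)$;*

(iii) *whenever $(E_l)_{ii}=1$, one has $(J_l)_{ii}>0$ and $d(k,i)=0$ for all $k$ with $l(k)=l$.*

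*Then for any initial vectors the iterates* (5.1) *converge to a solution of $Ax=0$.*

*Proof.* Let $\Pi_{k,m}$ be the diagonal matrix whose $j$th diagonal entry is $1$ if $d(k,j)=m$ and $0$ otherwise. Then (5.1) is (3.1) with

$$W_{k,m}=\delta_{m0}(I-E_{l(k)})+E_{l(k)}J_{l(k)}\Pi_{k,m}\ge0,\qquad I-W_k=E_{l(k)}M_{l(k)}^{-1}A,$$

where $\delta_{m0}$ is the Kronecker symbol. In particular $W_k$ is stochastic. Only finitely many different matrices occur, and by (iii) each $W_{k,0}$ has a positive diagonal. This gives (a).

By the same finiteness, any cluster point $(V_0,\dots,V_D)$ equals $(W_k,\dots,W_{k+D})$ for some $k$. By (ii), the matrices $I-V_t$ then include all the $E_lM_l^{-1}A$. The sum of these $r$ matrices is $(\sum_lE_lM_l^{-1})A$, which has rank $n-1$ by (i). This gives (b), and Proposition 3.1 applies. ∎

## 6. Conclusions

The general convergence theorem of [13] follows from the single identity (2.3), with continuity in place of Lipschitz continuity and without convexity of $X^*$. Its two applications follow, under their original hypotheses, from one proposition, proved by choosing a cluster point with the fewest extremal components and counting dimensions. This route needs no normal form for reducible matrices, no induced splittings, no long products, and no enlarged state space. The arguments rely on compactness and give no rate of convergence. They also bypass, and so do not reprove, the auxiliary result of [13] that certain products of $n-1$ iteration matrices are pseudocontractive.
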